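# The Price of Excluding Lower-Level Saddle Points: Exact Dimension Bounds for Moreau-Type Reformulations of Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Moreau envelope turns a bilevel problem with a nonconvex lower level in $\mathbb R^d$ into a minimax problem that is concave in $d$ auxiliary variables and affine in the lower-level objective. These two properties suit federated learning, but the reformulation accepts every lower-level saddle point. We determine what any reformulation with both properties must pay to do better. Accepting only stationary points of Morse index at most $d-k$ takes exactly $d+k(k+1)/2$ auxiliary variables. If the Hessian is Lipschitz, a lifted Moreau envelope attains this count using function values only. If only the gradient is Lipschitz, every Hessian-free reformulation with finitely many variables accepts a nondegenerate local maximum. The quadratic cost persists for typical saddles. For a Hessian proportional to $\kappa I-uu^\top$ with $u$ random, rejection has a sharp threshold at $\kappa^2d^2/2$ variables. With $o(d^2)$ variables, almost every rotation of a suitably scaled Hessian whose mean eigenvalue is bounded below by a positive constant is accepted.

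## 1 Introduction

Bilevel problems with nonconvex lower levels are usually solved through a single-level reformulation. The federated method MeFBO [1], building on [2, 3], replaces lower-level optimality by

$$
\max_{\theta\in\mathbb R^d}\Big\{G(x,y)-G(x,\theta)-\frac1{2\gamma}\|\theta-y\|^2\Big\}\le 0 \tag{1}
$$

and penalizes the left-hand side. Its design rests on two properties identified in [1, Section 2.1]. First, the expression in braces is concave in $\theta$ for small $\gamma$, so gradient ascent can track the maximum. Second, it is affine in $G$, so a server can average the clients' models.

For smooth $G$ and such $\gamma$, however, (1) only says $\nabla_yG(x,y)=0$ [3]. Saddle points and maxima are feasible, and Zhang et al. [4] show that Moreau envelope methods do converge to such points. This suggests the following question.

> Can a reformulation keep concavity and affinity and still exclude lower-level saddle points? If so, how many auxiliary variables does it need?

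The number matters because, in MeFBO, each participating client sends one number per auxiliary variable in each round. Two difficulties arise.

**A lower bound must cover all reformulations.** The auxiliary variables could encode search directions, multipliers or probing radii, and could enter nonsmoothly. A single vector witnesses negative curvature, so one might expect $O(d)$ variables to suffice.

**Probing curvature conflicts with concavity.** Increasing $\gamma$ in (1) exposes a saddle, but it also destroys concavity in $\theta$.

### 1.1 Main Contributions

- We prove that exactly $d+k(k+1)/2$ variables are needed to enforce stationarity and Morse index at most $d-k$ (Theorem 3.3). With $d$ variables, the feasible set of (1) is the only one that enforces stationarity.
- We construct a lifted Moreau envelope that attains every one of these counts. It is strongly concave and uses only values of $G$ (Theorem 3.2).
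- We show that under the smoothness assumed in [1], no finite number of variables lets a Hessian-free reformulation exclude even local maxima (Theorem 3.4).
- We prove quadratic lower bounds for randomly oriented saddles, with the sharp constant for a family of index-one saddles (Theorems 3.5 and 3.6).

Table 1: Hessian-free reformulations that are affine in $G$.

| Reformulation | Variables | Concave | Accepted points |
|---|---|---|---|
| Value function | $d$ | ✗ | global minimizers |
| Moreau envelope [1, 2, 3] | $d$ | ✓ | all stationary points |
| Lifted, isotropic (here) | $d+1$ | ✓ | stationary, nonnegative Laplacian |
| Lifted, $k\times k$ block (here) | $d+k(k+1)/2$, optimal | ✓ | only stationary points of index $\le d-k$ |
| Lifted, full (here) | $d(d+3)/2$, optimal | ✓ | second-order stationary points |

### 1.2 Related Work

**Bilevel reformulations.** The Moreau reformulation is due to Gao et al. [2] and was extended to nonconvex lower levels by Liu et al. [3]. The closest work is [4], which imposes lower-level second-order stationarity directly. It handles that constraint by a double-loop method with perturbed gradient descent and Hessian-vector products. We obtain the same feasible set from a concave, affine, Hessian-free gap function and determine the least possible size of such a function. We know of no earlier lower bound of this kind.

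**Dimension bounds.** The idea behind Lemma A.2 comes from lower bounds on the prediction dimension of convex surrogate losses [5, 6]: an optimizer in $\mathbb R^m$ stays optimal on a set of inputs of codimension $m$. We prove a version for gap functions that needs neither differentiability nor attainment. We combine it with the rank reduction of Barvinok [7] and Pataki [8].

Needell, Swartworth and Woodruff [9] prove lower bounds for one-sided testing of positive semidefiniteness by non-adaptive vector-matrix-vector queries, using the spectrum $(-\lambda,1,\dots,1)$. Theorem 3.5 uses the same spectrum. Its proof allows arbitrary linear measurements and gives the leading constant.

**Smoothing.** Optimizing over the variance of a Gaussian smoothing is familiar from variational optimization [10] and Gaussian homotopy [11]. Our regularizer is modeled on cubic regularization [12].

## 2 Proposed Approach

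We study

$$
\min_{x\in X,\ y\in\mathbb R^d}F(x,y)\quad\text{s.t.}\quad y\in S(x):=\operatorname*{argmin}_{y'\in\mathbb R^d}G(x,y'),\qquad G=\sum_{i=1}^nw_ig_i,
$$

where $w_i\ge0$ and $\sum_iw_i=1$. The symbols $\nabla$ and $\nabla^2$ denote derivatives in $y$. The *index* of a stationary point is the number of negative eigenvalues of $\nabla^2G$. We write $\mathbb S^d$ for the symmetric matrices, $\mathbb S^d_+$ for the positive semidefinite cone, and $\lambda_-(A):=\max\{0,-\lambda_{\min}(A)\}$.

### 2.1 Concave Reformulations

**Definition 2.1.** Let $\mathcal G$ be a convex class of lower-level objectives. A *concave reformulation with $m$ variables* assigns to each $(x,y)$ a nonempty convex set $\Theta\subseteq\mathbb R^m$ and a real-valued function $\Psi(G;x,y,\theta)$ of $G\in\mathcal G$ and $\theta\in\Theta$, such that:

- (I) $\Psi$ is concave in $\theta$.
- (II) $\Psi(\sum_iw_ig_i;\cdot)=\sum_iw_i\Psi(g_i;\cdot)$ for all convex combinations in $\mathcal G$.
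- (III) $\operatorname{gap}_G(x,y):=\sup_{\theta\in\Theta}\Psi(G;x,y,\theta)$ is nonnegative, and is zero whenever $y\in S(x)$.

It *accepts* $G$ at $(x,y)$ if $\operatorname{gap}_G(x,y)=0$. It is *Hessian-free* if $\Psi(G_j;x,y,\theta)\to\Psi(G;x,y,\theta)$ whenever $G_j,G\in\mathcal G$ and $G_j\to G$ uniformly together with all first derivatives.

The associated penalty problem is $\min_{x,y}F/c+\operatorname{gap}_G$. The definition lets $\Psi$ use information about $G$ at any point and assumes no differentiability in $\theta$. It covers (1) with small $\gamma$, the Lagrangian $\langle\theta,\nabla G\rangle$, and the gradient-norm penalty $\langle\theta,\nabla G\rangle-\|\theta\|^2/2$.

### 2.2 The Lifted Moreau Envelope

We replace the point $\theta$ in (1) by a Gaussian vector with mean $\theta$ and covariance $\Sigma$. For a closed convex cone $\mathcal C\subseteq\mathbb S^d_+$ and $\xi\sim N(0,I_d)$, define

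$$
v^{\mathcal C}_\gamma(x,y):=\min_{\theta\in\mathbb R^d,\ \Sigma\in\mathcal C}\Big\{\mathbb E\,G(x,\theta+\Sigma^{1/2}\xi)+\frac1{2\gamma}\Big(\|\theta-y\|^2+d\|\Sigma\|_F^2+d^2\operatorname{tr}\Sigma^{3/2}\Big)\Big\}. \tag{2}
$$

The *lifted reformulation* takes $\Psi$ to be $G(x,y)$ minus the expression in braces. Its gap is $G-v_\gamma^{\mathcal C}$, and it has $m=d+\dim\mathcal C$ variables. Let $\mathcal C_k$ be the cone of positive semidefinite matrices supported on the first $k$ coordinates. Then $\mathcal C_0=\{0\}$ recovers (1).

Curvature is a second-order effect in $\theta$ but a first-order effect in $\Sigma$, so a concave problem in $\Sigma$ can detect it. Gradients of $G$ suffice to differentiate the objective in (2). Indeed, for $\Sigma\succ0$, Gaussian integration by parts gives

$$
\nabla_\Sigma\,\mathbb E\,G(x,\theta+\Sigma^{1/2}\xi)=\tfrac12\,\mathbb E\big[\nabla G(x,\theta+\Sigma^{1/2}\xi)\,\xi^\top\big]\Sigma^{-1/2}.
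$$

## 3 Theoretical Investigation

### 3.1 Assumptions

**Definition 3.1.** Fix $L>0$. The class $\mathcal G_1$ consists of the twice continuously differentiable $G$ with $\|\nabla^2G\|\le L$. The class $\mathcal G_2\subset\mathcal G_1$ consists of those whose Hessian $\nabla^2G(x,\cdot)$ is also $L$-Lipschitz in operator norm.

The first is the smoothness in $y$ assumed in [1]. The second, up to rescaling, is that of [4].

Our lower bounds hold at every point $(x,\bar y)$, which we now fix. Let $\chi(s)=\chi_0(\|s\|^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Define the test objectives

$$
G_{g,H}(x',\bar y+s):=\chi(s)\big(\langle g,s\rangle+\tfrac12s^\top Hs\big),\qquad G_H:=G_{0,H}.
$$

They have gradient $g$ and Hessian $H$ at $\bar y$. They are smooth, compactly supported in $y$ and independent of $x'$, so they meet the lower-level assumptions of [1] with identical clients.

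The derivatives of $\chi$ have multilinear norms bounded independently of $d$. Hence there is a universal $c_0>0$ such that

$$
G_{g,H}\in\mathcal G_2\quad\text{whenever}\quad\|g\|+\|H\|\le\ell:=c_0L .
$$

In the statements below, $c>0$ denotes a universal constant.

### 3.2 Exact Dimension Bounds

**Theorem 3.2 (Lifted envelope).** *Let $0<\gamma\le1/(2L)$. The lifted reformulation is a Hessian-free concave reformulation on $\mathcal G_2$, with the following properties.*

*(i) $\Psi$ is $\frac3{8\gamma}$-strongly concave in $(\theta,\Sigma)$ for the norm $(\|\theta\|^2+d\|\Sigma\|_F^2)^{1/2}$.*

*(ii) It accepts $G$ at $(x,y)$ if and only if $\nabla G(x,y)=0$ and $\langle\nabla^2G(x,y),\Sigma\rangle\ge0$ for all $\Sigma\in\mathcal C$.*

*(iii) For $\mathcal C=\mathbb S^d_+$,*

$$
\operatorname{gap}_G\ge\max\Big\{\frac\gamma3\|\nabla G\|^2,\ \frac{\gamma^2}{144\,d^4}\,\lambda_-(\nabla^2G)^3\Big\}.
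$$

**Theorem 3.3 (Exact count).** *Consider concave reformulations on $\mathcal G_2$ that accept only stationary points.*

*(i) For $0\le k\le d$, the least number of variables for which all accepted points have index at most $d-k$ is*

$$
m=d+\frac{k(k+1)}2 .
$$

*It is attained by the lifted reformulation with $\mathcal C=\mathcal C_k$.*

*(ii) If $m<d(d+3)/2$, some $G_H$ with $\lambda_{\min}(H)=-\ell/2$ is accepted at $(x,\bar y)$.*

*(iii) If $m=d$, every stationary point of every $G\in\mathcal G_2$ is accepted.*

These lower bounds also apply to reformulations that use Hessians. By (ii), tolerating a little negative curvature saves no variables at all. By (iii), no redesign of (1) in $d$ variables can remove a single saddle while still enforcing stationarity.

**Theorem 3.4 (A Lipschitz gradient is not enough).** *Every Hessian-free concave reformulation on $\mathcal G_1$, with any finite number of variables, accepts at $(x,\bar y)$ a smooth $G$ with*

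$$
\nabla G(x,\bar y)=0,\qquad\nabla^2G(x,\bar y)\preceq-cLI .
$$

*This $G$ is independent of $x$ and compactly supported in $y$.*

We make three remarks.

1. Accepting a saddle is harmful for every penalty parameter. If $F$ has its unique minimizer at the accepted point, so does the penalty problem.
2. Hessian-freeness is needed in Theorem 3.4. On $\mathbb R^d\times\mathbb S^d_+$, the function $-\langle\nabla G,\theta\rangle-\langle\nabla^2G,\Sigma\rangle-\frac12\|\theta\|^2-\frac12\|\Sigma\|_F^2$ accepts exactly the second-order stationary points.
3. Extra *minimization* variables, in any number, do not weaken the lower bounds of Theorems 3.3 and 3.4. Suppose acceptance means that some value of these variables makes the gap zero. Fix a value that accepts $G=0$. The proofs use the vanishing condition in (III) only for $G=0$.

### 3.3 Typical Saddle Points

The instances above depend on the reformulation. The next two theorems use distributions fixed in advance, so they also apply to reformulations drawn at random independently of $G$.

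**Theorem 3.5 (Sharp threshold).** *Let $0<\varepsilon<\kappa<1$ and $0<t\le\ell/7$. Let $u$ be uniform on the unit sphere, and put $H=t(\kappa I-uu^\top)$. Each of the following holds with probability at least $1-2e^{-c\varepsilon^2d}$.*

*(i) Any given concave reformulation on $\mathcal G_2$ with $m\le(\kappa-\varepsilon)^2d^2/2$ accepts $G_H$ at $(x,\bar y)$.*

*(ii) The lifted reformulation with $\mathcal C_k$ and $k\ge(\kappa+\varepsilon)d$ does not accept it.*

Thus the threshold for rejecting these saddles is $(1+o(1))\kappa^2d^2/2$ variables.

**Theorem 3.6 (Arbitrary spectra).** *Let $0<\kappa\le1$, $d\ge d_0(\kappa)$ and $0<t\le c\kappa L$. Let $D\in\mathbb S^d$ satisfy $\|D\|\le1$ and $\operatorname{tr}D\ge\kappa d$, and let $O$ be Haar distributed on $SO(d)$. Any given concave reformulation on $\mathcal G_2$ with*

$$
m\le c\kappa^8d^2
$$

*accepts $G_{tODO^\top}$ at $(x,\bar y)$ with probability at least $1-2e^{-c\kappa^2d}$.*

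For small $\kappa$, this allows 99% of the eigenvalues to be negative. In contrast, the cone $\mathcal C=\mathbb R_+I$ rejects every point with negative Laplacian using only $d+1$ variables. In this sense, the sign of the Laplacian is the only curvature information that $o(d^2)$ variables can use on typical saddles. We do not claim that the exponent $8$ is optimal.

## 4 A Worked Example

Let $d=1$, $G(x,y)=-\cos(y-x)$, $F(x,y)=x^2+(y-\pi)^2$ and $\gamma\le1/2$. The bilevel problem has optimal value $\pi^2/2$. For every penalty parameter, the Moreau penalty problem has the unique minimizer $(0,\pi)$, where $F=0$ and the lower-level objective is *maximized*.

In the lifted reformulation, $\mathbb E\,G=-e^{-\Sigma/2}\cos(\theta-x)$. At $(x,y)=(0,\pi)$ and $\theta=\pi$,

$$
\Psi=1-e^{-\Sigma/2}-\frac{\Sigma^2+\Sigma^{3/2}}{2\gamma}>0\quad\text{for small }\Sigma>0 .
$$

By Theorem 3.2, the accepted points are exactly those with $y\in S(x)$. More generally, the full lifted reformulation is exact whenever all second-order stationary points of $G(x,\cdot)$ are global minimizers.

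## 5 Conclusion

The Moreau reformulation accepts saddle points because it is concave, affine in $G$, and has only $d$ auxiliary variables. Keeping the first two properties while excluding all strict saddles takes exactly $d(d+3)/2$ variables, and the lifted envelope attains this number.

Our bounds concern reformulations of unconstrained lower-level problems. They are not communication bounds for arbitrary algorithms, which may escape saddles in a nonconvex inner loop as in [4]. We have not analyzed convergence rates of descent-ascent on (2).

# Appendix

## A Proofs

### A.1 Notations

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The orthogonal projection onto a subspace $\mathcal E\subseteq\mathbb S^d$ is $\pi_{\mathcal E}$. We write $a\lesssim b$ if $a\le Cb$ for a universal $C$. The point $(x,\bar y)$ is suppressed.

### A.2 Preliminary Lemmas

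**Lemma A.1 (Known facts).**

*(a) [13, Eq. (1.11)] If $V\in\mathbb S^d$ is centered Gaussian and $\operatorname{Var}\langle V,A\rangle\le v^2\|A\|_F^2$ for all $A\in\mathbb S^d$, then*

$$
\mathbb E\|V\|\lesssim\|\mathbb EV^2\|^{1/2}+v\log^{3/2}d .
$$

*(b) [14, Ch. 5] If $f$ is $K$-Lipschitz on the unit sphere of $\mathbb R^d$, or on $SO(d)$ with the Frobenius distance, then $\Pr(|f-\mathbb Ef|\ge a)\le2e^{-cda^2/K^2}$ under the uniform law.*

*(c) [14, Ch. 4] A $p\times q$ matrix $Z$ of independent centered Gaussians with variance at most $1$ satisfies $\mathbb E\|Z\|^2\lesssim p+q$. The same holds for symmetric matrices with such entries on and above the diagonal. The unit sphere of $\mathbb R^k$ has a subset $\mathcal N$ of size at most $9^k$ with $\|A\|\le2\max_{w\in\mathcal N}|w^\top Aw|$ for all $A\in\mathbb S^k$.*

**Lemma A.2 (An accepted subspace).** *Consider a concave reformulation with $m$ variables on $\mathcal G$. Let $a\mapsto G^a$ be linear on $\mathbb R^q$. Let $U$ be an open convex symmetric neighborhood of $0$ such that $G^a\in\mathcal G$ for $a\in U$. Then there is a subspace $W\subseteq\mathbb R^q$ of codimension at most $m$ such that $G^a$ is accepted for all $a\in W\cap U$.*

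*Proof.* If $q\le m$, take $W=\{0\}$. So assume $q>m$.

A real-valued concave function has the same supremum over a convex set and over its relative interior. Working in the affine hull, which can only decrease $m$, we may therefore assume that $\Theta$ is open.

By (II), for $a\in U$,

$$
\Psi(G^a;\theta)=\psi_0(\theta)+\sum_{i=1}^qa_i\psi_i(\theta).
$$

Each $\psi_i$ is a difference of concave functions and is therefore continuous. Every point minimizes $G^0=0$, so $\psi_0\le0$ by (III).

Choose nonempty compact convex sets $\Theta_j$ increasing to $\Theta$. Convolve all the $\psi_i$ with one smooth probability density of sufficiently small support. This gives smooth functions $\psi_i^j$, defined near $\Theta_j$, with $|\psi_i^j-\psi_i|\le1/j$ on $\Theta_j$. For $a\in U$, the function $\Psi^j(a,\cdot):=\psi_0^j+\sum_ia_i\psi_i^j$ is still concave on $\Theta_j$.

Let $\theta_j$ maximize $\psi_0^j$ over $\Theta_j$. The kernel of the map $a\mapsto\sum_ia_i\nabla_\theta\psi_i^j(\theta_j)\in\mathbb R^m$ contains a subspace $W_j$ of dimension $q-m$. For $a\in W_j\cap U$, the concave function $\Psi^j(a,\cdot)$ has the same gradient at $\theta_j$ as $\psi_0^j$. Hence $\theta_j$ also maximizes it over $\Theta_j$. Applying this to $a$ and $-a$ gives

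$$
\Psi^j(a,\theta)+\Psi^j(-a,\theta')\le2\psi_0^j(\theta_j)\le2/j\qquad(\theta,\theta'\in\Theta_j). \tag{3}
$$

By compactness of the Grassmannian, $W_j\to W$ along a subsequence. Given $a\in W\cap U$, apply (3) to its projections onto $W_j$, which converge to $a$. In the limit,

$$
\Psi(G^a;\theta)+\Psi(G^{-a};\theta')\le0\qquad(\theta,\theta'\in\Theta).
$$

Thus $\operatorname{gap}_{G^a}+\operatorname{gap}_{G^{-a}}\le0$. Both terms are nonnegative, so both vanish. ∎

**Lemma A.3 (Completion).** *For every concave reformulation with $m$ variables on $\mathcal G_2$, there is a subspace $\mathcal E\subseteq\mathbb S^d$ of dimension at most $m$ with the following property. If $Q\succeq0$, $\pi_{\mathcal E}Q=\pi_{\mathcal E}H$ and $\|H\|+\|Q\|<\ell/2$, then $G_H$ is accepted.*

*Proof.* Apply Lemma A.2 to $H\mapsto G_H$ on $\{\|H\|<\ell\}$, and put $\mathcal E=W^\perp$. Then $G_{2(H-Q)}$ is accepted. So is $G_{2Q}$, since $\bar y$ minimizes it. By (II), their average $G_H$ is accepted. ∎

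### A.3 Proof of Theorem 3.2

Put $\phi(\theta,\Sigma)=\mathbb E\,G(\theta+\Sigma^{1/2}\xi)$. Since $G$ grows at most quadratically, $\phi$ is finite and continuous on $\mathbb R^d\times\mathbb S^d_+$, and smooth where $\Sigma\succ0$.

Property (II) and Hessian-freeness are immediate. Property (III) holds because $\Psi=0$ at $(\theta,\Sigma)=(y,0)$, and $\Psi\le0$ everywhere if $y$ is a global minimizer. Property (I) follows from part (i).

**(i)** By continuity, it suffices to prove strong concavity on $\mathbb R^d\times\{\Sigma\succ0\}$. It then holds on the closure, and hence on $\mathbb R^d\times\mathcal C$.

Fix $\Sigma\succ0$ and use orthonormal coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Write $\partial_i=\partial/\partial\theta_i$. By the heat equation $\nabla_\Sigma\phi=\frac12\nabla_\theta^2\phi$, the second derivative of $\phi$ in a direction $(s,T)$ is

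$$
\sum s_is_j\,\partial_{ij}\phi+\sum s_iT_{jk}\,\partial_{ijk}\phi+\frac14\sum T_{ij}T_{kl}\,\partial_{ijkl}\phi. \tag{4}
$$

Convolution preserves the bounds defining $\mathcal G_2$. The first two sums therefore total at least

$$
-L\|s\|^2-L\|s\|\|T\|_1\ \ge\ -\tfrac54L\big(\|s\|^2+d\|T\|_F^2\big),
$$

where we used $\|T\|_1\le\sqrt d\|T\|_F$. The quadratic regularizers contribute $\gamma^{-1}(\|s\|^2+d\|T\|_F^2)$, and $\gamma^{-1}-\frac54L\ge\frac3{8\gamma}$. It remains to absorb the third sum in (4).

The weak third derivatives of $G$ are bounded by $L$. The density $p$ of $N(0,\Sigma)$ satisfies $\|\partial_ip\|_{L^1}\le\lambda_i^{-1/2}$. We may place any one of the four derivatives on $p$. With $\mu_{ij}=\max(\lambda_i,\lambda_j)$, this gives

$$
|\partial_{ijkl}\phi|\le L\max(\mu_{ij},\mu_{kl})^{-1/2}\le L\,\mu_{ij}^{-1/4}\mu_{kl}^{-1/4}.
$$

By Cauchy–Schwarz, the last term of (4) is at least $-\frac{Ld^2}4\sum T_{ij}^2\mu_{ij}^{-1/2}$.

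The gradient of $\operatorname{tr}\Sigma^{3/2}$ is $\frac32\Sigma^{1/2}$. Differentiating $\Sigma^{1/2}\Sigma^{1/2}=\Sigma$ shows that the derivative of $\Sigma^{1/2}$ in direction $T$ has entries $T_{ij}/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$. So the last regularizer contributes

$$
\frac{d^2}{2\gamma}\cdot\frac32\sum\frac{T_{ij}^2}{\sqrt{\lambda_i}+\sqrt{\lambda_j}}\ \ge\ \frac{3Ld^2}4\sum T_{ij}^2\mu_{ij}^{-1/2},
$$

which is enough.

**(ii)** Let $g=\nabla G(y)$ and $H=\nabla^2G(y)$. Taylor's formula with remainder at most $L\|\cdot\|^3/6$ gives, for fixed $s\in\mathbb R^d$ and $T\in\mathcal C$,

$$
\Psi(y+ts,\,tT)=-t\big(\langle g,s\rangle+\tfrac12\langle H,T\rangle\big)+O(t^{3/2})\qquad(t\downarrow0).
$$

By concavity, $(y,0)$ is a maximizer exactly when all these directional derivatives are nonpositive. This is the stated condition.

**(iii)** We have $\Psi(y+s,0)\ge-\langle g,s\rangle-\frac3{4\gamma}\|s\|^2$. The maximum of the right-hand side is $\gamma\|g\|^2/3$.

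Next let $\mu=\lambda_-(H)>0$, with unit eigenvector $w$. For $0\le\sigma\le1$, Taylor's formula and $\mathbb E|\xi_1|^3\le2$ give

$$
\Psi(y,\sigma ww^\top)\ge\frac{\mu\sigma}2-\frac L3\sigma^{3/2}-\frac{d\sigma^2+d^2\sigma^{3/2}}{2\gamma}\ge\frac{\mu\sigma}2-\frac{3d^2}{2\gamma}\sigma^{3/2}.
$$

Take $\sqrt\sigma=\gamma\mu/(6d^2)\le1$. ∎

### A.4 Proof of Theorem 3.3

Apply Lemma A.2 to $(g,H)\mapsto G_{g,H}$ on $\{\|g\|+\|H\|<\ell\}$. Only stationary points are accepted, so $W\subseteq\{0\}\times\mathbb S^d$. Thus $m\ge d$, and we may view $W$ as a subspace of $\mathbb S^d$ of codimension at most $m-d$.

**(i)** Among all $H\in W$ with $H+I\succeq0$, choose one that minimizes $r=\operatorname{rank}(H+I)$. We claim that $r(r+1)/2\le m-d$.

Suppose not. The symmetric matrices with range inside that of $H+I$ form a space of dimension $r(r+1)/2$, so $W$ contains a nonzero such matrix $T$. Replacing $T$ by $-T$ if necessary, assume that $T$ has a negative eigenvalue. At the largest $t$ with $H+I+tT\succeq0$, the rank is below $r$. This contradicts minimality and proves the claim.

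A small positive multiple of $H$ is accepted, and it has at least $d-r$ negative eigenvalues. If all accepted points have index at most $d-k$, then $r\ge k$. Hence $m\ge d+k(k+1)/2$.

Conversely, by Theorem 3.2, a Hessian accepted with $\mathcal C_k$ is positive semidefinite on a $k$-dimensional subspace. It therefore has at most $d-k$ negative eigenvalues.

**(ii)** Here $W\ne\{0\}$. Take $H\in W$ with $\|H\|=\ell/2$. One of $\pm H$ has the eigenvalue $-\ell/2$.

**(iii)** Let $G\in\mathcal G_2$ be stationary at $(x,\bar y)$. Apply Lemma A.2 to $(t,g)\mapsto tG+G_{g,0}$ on $\{|t|+\|g\|/\ell<1\}\subset\mathbb R^{d+1}$. The resulting subspace is nonzero and lies in $\{g=0\}$. Thus $tG$ is accepted for $|t|<1$. Since $\Psi(tG;\theta)$ is affine in $t\in[0,1]$, $G$ is accepted too. ∎

### A.5 Proof of Theorem 3.4

Put $b(s)=-\frac12\chi(s)\|s\|^2$, let $\beta$ be a universal bound on $\|\nabla^2b\|$, and set $\alpha=L/(2+4\beta)$. Call $r=(r_0,\dots,r_p)$ *admissible* if its entries are positive and $r_{j+1}\le r_j/2$. For $a=(a_0,\dots,a_p)$, with $a_{-1}=0$, define

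$$
G^{a,r}(\bar y+s)=\sum_{j=0}^p(a_j-a_{j-1})\,r_j^2\,b(s/r_j).
$$

If $j$ is the largest index with $\|s\|<r_j$, the Hessian at $\bar y+s$ is

$$
-a_{j-1}I+(a_j-a_{j-1})\nabla^2b(s/r_j).
$$

If there is no such index, the Hessian is zero. Hence $G^{a,r}\in\mathcal G_1$ whenever $\|a\|_\infty\le2\alpha$. At $\bar y$, the gradient is $0$ and the Hessian is $-a_pI$.

Call $a$ *hidden for $r$* if $\|a\|_\infty=\alpha$ and both $G^{a,r}$ and $-G^{a,r}$ are accepted. If some hidden vector has a last coordinate of absolute value at least $\alpha/2$, the theorem follows. Suppose that none does. We show by downward induction on $p=m,\dots,0$ that every admissible $(r_0,\dots,r_p)$ has a hidden vector.

For $p=m$, this is Lemma A.2 with $q=m+1$ and $U=\{\|a\|_\infty<2\alpha\}$.

Assume the statement for some $p\ge1$, and fix an admissible $r'=(r_0,\dots,r_{p-1})$. Let $r_p\to0$ along a sequence, and choose a hidden vector for each $(r',r_p)$. A subsequence of these vectors converges to some $(a',a_p)$ with sup norm $\alpha$ and $|a_p|\le\alpha/2$. Hence $\|a'\|_\infty=\alpha$.

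The last summand of $G^{a,r}$ tends to zero uniformly, together with its gradient. So along the subsequence, the accepted functions converge in this sense to $\pm G^{a',r'}$. By Hessian-freeness, each inequality $\Psi(\,\cdot\,;\theta)\le0$ passes to the limit. Thus $a'$ is hidden for $r'$, which completes the induction.

For $p=0$, a hidden vector has $|a_0|=\alpha$. This contradicts our supposition. ∎

### A.6 Proof of Theorem 3.5

**(i)** We may assume $d\ge2/\varepsilon$, since otherwise the bound is vacuous for small $c$. Take $\mathcal E$ from Lemma A.3, and put $\Xi=\pi_{\mathcal E}(uu^\top-I/d)$.

For $A\in\mathbb S^d$ with $\|A\|_F=1$,

$$
\mathbb E(u^\top Au)^2=\frac{(\operatorname{tr}A)^2+2}{d(d+2)},\qquad\text{so}\qquad\operatorname{Var}(u^\top Au)\le\frac2{d^2}.
$$

Summing over an orthonormal basis of $\mathcal E$ gives $\mathbb E\|\Xi\|_F\le\sqrt{2m}/d\le\kappa-\varepsilon$.

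The map $u\mapsto\|\Xi\|_F$ is $2$-Lipschitz. By Lemma A.1(b), $\|\Xi\|_F\le\kappa-\varepsilon/2\le\kappa-1/d$ with the stated probability. On this event,

$$
Q:=t\big((\kappa-1/d)I-\Xi\big)\succeq0,\qquad\pi_{\mathcal E}Q=\pi_{\mathcal E}H,\qquad\|H\|+\|Q\|\le3t<\ell/2 .
$$

Lemma A.3 applies.

**(ii)** By Theorem 3.2, $G_H$ is rejected exactly when $\sum_{i\le k}u_i^2>\kappa$. This sum is $2$-Lipschitz in $u$ and has mean $k/d\ge\kappa+\varepsilon$. Apply Lemma A.1(b). ∎

### A.7 Proof of Theorem 3.6

Take $\mathcal E$ from Lemma A.3. Put $k=\lfloor c_1\kappa^4d\rfloor$ and $\delta=\sqrt{k/d}$, where $c_1\le1/2$ is a universal constant chosen in Step 4. Choosing $c$ and $d_0(\kappa)$ accordingly, we may assume that $m\le k^2$, $k\ge\log^3d$ and $k\ge c_1\kappa^4d/2$.

Define two sublinear functions on $\mathbb S^d$:

$$
\rho(A)=\inf_{\pi_{\mathcal E}A'=\pi_{\mathcal E}A}\|A'\|,\qquad N(A)=\inf_{\pi_{\mathcal E}A'=\pi_{\mathcal E}A}\big\{\lambda_-(A')+\delta\|A'\|\big\}.
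$$

Both depend only on $\pi_{\mathcal E}A$, and $N\le2\rho$. We will show that $N$ is small on the traceless part of $ODO^\top$.

Let $(E_a)$ be an orthonormal basis of $\mathcal E$, and put $M=\sum_aE_a^2$. Then $\operatorname{tr}M\le m$. For unit $w$, Bessel's inequality gives $w^\top Mw=\sum_j\sum_a\langle E_a,e_jw^\top\rangle^2\le d$. Let $\Pi$ project onto the top $k$ eigenvectors of $M$, and put $\Pi'=I-\Pi$. Then

$$
\|M\|\le d,\qquad\|\Pi'M\Pi'\|\le m/k\le k. \tag{5}
$$

**Step 1. A low-rank Wishart matrix has small $\rho$.** Let $Z,Z'$ be independent $d\times k$ standard Gaussian matrices with columns $z_i,z_i'$. We claim that

$$
\mathbb E\,\rho(ZZ^\top)\lesssim\sqrt{dk}. \tag{6}
$$

We have $\rho(kI)\le k$. Jensen's inequality and the substitution $(Z,Z')\mapsto(Z+Z',Z-Z')/\sqrt2$, which preserves the law, give

$$
\mathbb E\,\rho(ZZ^\top-kI)\le\mathbb E\,\rho(ZZ^\top-Z'Z'^\top)=\mathbb E\,\rho(ZZ'^\top+Z'Z^\top)\le\mathbb E\|V\|,
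$$

where

$$
V=\pi_{\mathcal E}(ZZ'^\top+Z'Z^\top)=2\sum_{i,a}(z_i^\top E_az_i')E_a .
$$

Given $Z'$, the matrix $V$ is centered Gaussian. Since $\langle V,A\rangle=2\langle(\pi_{\mathcal E}A)Z',Z\rangle$, we may take $v=2\|Z'\|$ in Lemma A.1(a).

Let $\Lambda=\mathbb E[V^2\mid Z']$. For a unit vector $w$,

$$
w^\top\Lambda w=4\langle K_w,Z'Z'^\top\rangle,\qquad K_w:=\sum_{a,b}\langle E_aw,E_bw\rangle E_aE_b .
$$

The matrix $K_w$ is positive semidefinite, since $z^\top K_wz=\|\sum_a(E_az)(E_aw)^\top\|_F^2$. Its trace is $w^\top Mw$. By (5),

$$
\|\Pi'\Lambda\Pi'\|\le4k\|Z'\|^2 .
$$

Also by (5), for each fixed unit $w$, the variable $w^\top\Lambda w/(4d)$ is a combination of $\chi^2_k$ variables with nonnegative weights summing to at most $1$. Jensen's inequality gives $\mathbb E\exp(w^\top\Lambda w/(16d))\le2^{k/2}$. Using the net of Lemma A.1(c) in the range of $\Pi$,

$$
\mathbb E\|\Pi\Lambda\Pi\|\le32d\log\big(9^k2^{k/2}\big)\lesssim dk .
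$$

Since $\Lambda\succeq0$, we have $\|\Lambda\|\le\|\Pi\Lambda\Pi\|+\|\Pi'\Lambda\Pi'\|$. Thus $\mathbb E\|\Lambda\|\lesssim dk$. Lemma A.1(a) now gives $\mathbb E\|V\|\lesssim\sqrt{dk}+\sqrt d\log^{3/2}d\lesssim\sqrt{dk}$, which proves (6).

**Step 2. A symmetric Gaussian matrix has small $N$.** Let $\Gamma$ be a standard Gaussian element of $(\mathbb S^d,\|\cdot\|_F)$, and put $\eta=(dk)^{1/4}$. We claim that

$$
\mathbb E\,N(\Gamma)\lesssim\eta. \tag{7}
$$

Let $Y=\pi_{\mathcal E}\Gamma$, so that $Y=\mathbb E[\Gamma\mid Y]$. Write

$$
Y=Y_0+B+B^\top,\qquad Y_0=\Pi Y\Pi+\Pi'Y\Pi',\qquad B=\Pi Y\Pi'.
$$

By Jensen's inequality, $\mathbb E\|\Pi Y\Pi\|\le\mathbb E\|\Pi\Gamma\Pi\|\lesssim\sqrt k$. Also $\mathbb E(\Pi'Y\Pi')^2\preceq\Pi'M\Pi'$, so Lemma A.1(a) with $v=1$ gives $\mathbb E\|\Pi'Y\Pi'\|\lesssim\sqrt k$. Hence $\mathbb E\|Y_0\|\lesssim\sqrt k$.

In an eigenbasis of $M$, the matrix $\Pi\Gamma\Pi'$ is a $k\times(d-k)$ block of independent $N(0,1/2)$ entries. Fill the leading $k\times k$ block with further independent $N(0,1/2)$ entries, and call the result $\widehat B$. Then $\mathbb E[\widehat B\mid Y]=B$, and $\widehat B^\top\widehat B$ has the law of $ZZ^\top/2$.

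Put $R=\mathbb E[\widehat B^\top\widehat B\mid Y]$. Jensen's inequality, Lemma A.1(c) and (6) give

$$
R\succeq B^\top B,\qquad\mathbb E\|B\|\lesssim\sqrt d,\qquad\mathbb E\|R\|\lesssim d,\qquad\mathbb E\,\rho(R)\lesssim\eta^2 .
$$

Let $A_1=B+B^\top+R/\eta$. Expanding $(\eta\Pi+B)^\top(\eta\Pi+B)\succeq0$ shows that $A_1\succeq-\eta I$. Since $Y=Y_0+A_1-R/\eta$,

$$
N(\Gamma)=N(Y)\le2\|Y_0\|+\eta+\delta\big(2\|B\|+\|R\|/\eta\big)+2\rho(R)/\eta .
$$

Take expectations, and use $\delta\sqrt d=\sqrt k\le\eta$ and $\delta d=\eta^2$. This proves (7).

**Step 3. Passing to a fixed spectrum.** The function $f(z)=\mathbb E\,N(O\operatorname{diag}(z)O^\top)$ is sublinear and invariant under permutations of $z$. Let $\bar\lambda$ be the mean of the decreasingly ordered spectrum of $\Gamma$. Orthogonal invariance and Jensen's inequality give $f(\bar\lambda)\le\mathbb E\,N(\Gamma)$.

The partial sums $\tau_j=\bar\lambda_1+\dots+\bar\lambda_j$ are concave in $j$, with $\tau_0=\tau_d=0$. Let $h=\lfloor d/2\rfloor$, and let $J$ be the block of $\Gamma$ in rows $1,\dots,h$ and columns $h+1,\dots,2h$. Let $p_i,q_i$ be its left and right singular vectors.

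Apply Ky Fan's maximum principle to the $h$ orthonormal vectors $(p_i,q_i)/\sqrt2$, padded with a zero if $d$ is odd. The two diagonal blocks contribute half their traces, which have mean zero. Together with $\|J\|_F^2\le\|J\|_1\|J\|$ and Cauchy–Schwarz, this gives

$$
\tau_h\ge\mathbb E\|J\|_1\ge\frac{(\mathbb E\|J\|_F)^2}{\mathbb E\|J\|}\gtrsim d^{3/2}.
$$

By concavity, $\tau_j\gtrsim\sqrt d\,\min(j,d-j)$.

Put $D_0=D-(\operatorname{tr}D/d)I$. It is traceless and $\|D_0\|\le2$, so its $j$ largest eigenvalues sum to at most $2\min(j,d-j)$. Its spectrum is therefore majorized by $Cd^{-1/2}\bar\lambda$ for a universal $C$, and so is a convex combination of permutations of that vector. By (7),

$$
\mathbb E\,N(OD_0O^\top)\lesssim d^{-1/2}\eta=(k/d)^{1/4}\le c_1^{1/4}\kappa .
$$

**Step 4. Completing the Hessian.** Choose $c_1$ so that this expectation is at most $\kappa/2$. The map $O\mapsto N(OD_0O^\top)$ is $8$-Lipschitz. By Lemma A.1(b), $N(OD_0O^\top)<\kappa$ with probability at least $1-2e^{-c\kappa^2d}$.

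On this event, there is a matrix $A'$ with

$$
\pi_{\mathcal E}A'=\pi_{\mathcal E}(OD_0O^\top),\qquad A'\succeq-\kappa I,\qquad\|A'\|\le\kappa/\delta\lesssim1/\kappa .
$$

Put $H=tODO^\top$ and $Q=t\big((\operatorname{tr}D/d)I+A'\big)$. Then $Q\succeq0$, $\pi_{\mathcal E}Q=\pi_{\mathcal E}H$ and $\|H\|+\|Q\|\lesssim t/\kappa$. For $t\le c\kappa L$ with $c$ small enough, Lemma A.3 shows that $G_H$ is accepted. ∎
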